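# A Short Proof of the Geometric Upper Bound on Rates of Variable-Basis Approximation

Claude

*Autonomous unpublished manuscript*

Abstract—**Kůrková and Sanguineti showed that every function in the convex hull of a bounded subset of a Hilbert space is approximated at a geometric rate by convex combinations of n elements of that subset. A short, self-contained proof of their theorem is given. The approximant is obtained by one substitution: the n − 1 largest coefficients are kept, and all the remaining weight is moved to a single element. The proof also gives an explicit rate and applies to convex series with geometrically decreasing tails.**

Index Terms—**Convex hulls, dictionaries, geometric rates, Maurey–Jones–Barron's theorem, variable-basis approximation.**

## I. Introduction

A neural network with one hidden layer computes a combination of $n$ functions selected from a set $G$, called a dictionary. The size of the network needed for a task is therefore governed by how fast the error of the best such combination decreases with $n$.

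The basic estimate is due to Maurey [1], Jones [2], and Barron [3] (see [4] for a survey). For a function in the closed convex hull of a bounded dictionary in a Hilbert space, it bounds the squared error by a multiple of $1/n$. Lavretsky [5] replaced $1/n$ by a geometric sequence for functions satisfying an angular condition. Kůrková and Sanguineti [6, Th. 4] then obtained a geometric bound for every function in the convex hull, with a ratio depending on the function. Their proof, the only published one we know, builds the approximants recursively and optimizes an angle and a step length at each stage.

Here we prove their theorem without recursion, optimization of steps, or random sampling. We keep the $n-1$ heaviest terms of a convex combination and replace the others by one element of $G$. The squared error is then controlled by the total weight of the replaced terms, and this weight is bounded by a geometric sequence.

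Section II fixes notation and recalls earlier bounds. Section III contains the proof. Section IV examines the parameter that it produces, and Section V describes two sets of functions sharing one parameter. Section VI compares the argument with other approaches and credits its ingredients.

## II. Maurey–Jones–Barron's Bound and Lavretsky's Refinement

Let $(X,\|\cdot\|)$ be a real Hilbert space with inner product $f\cdot g$. (A complex space is covered by taking the real part of its inner product.) For $G\subseteq X$, put $s_G=\sup_{g\in G}\|g\|$ and

$$\operatorname{conv}_n G=\Big\{\sum_{j=1}^n a_jg_j \;\Big|\; a_j\ge 0,\ \sum_{j=1}^n a_j=1,\ g_j\in G\Big\}.$$

These sets increase with $n$, their union is $\operatorname{conv}G$, and their elements have norm at most $s_G$. Allowing arbitrary real coefficients gives $\operatorname{span}_nG$. We write $\|f-M\|$ for the distance from $f$ to a set $M$ and $\operatorname{cl}$ for closure, and we use the convention $0^0=1$.

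The next two theorems are recalled for comparison. Neither is used in Section III.

*Theorem 1 (Maurey–Jones–Barron [1]–[3]):* If $G\subseteq X$ is bounded and nonempty and $f\in\operatorname{cl}\operatorname{conv}G$, then for all $n\ge1$

$$\|f-\operatorname{conv}_nG\|^2\le \frac{s_G^2-\|f\|^2}{n}.$$

*Theorem 2 (Lavretsky [5]; see [6, Th. 2]):* Let $G\subseteq X$ be bounded and symmetric with $0\in G$, let $\delta\in(0,1]$, and let $f\in\operatorname{cl}\operatorname{conv}G$. Suppose that for each $h\in\operatorname{conv}G$ other than $f$, some $g\in G$ satisfies $(f-g)\cdot(f-h)\le-\delta\|f-g\|\,\|f-h\|$. Then for all $n\ge1$

$$\|f-\operatorname{conv}_nG\|^2\le(1-\delta^2)^{n-1}\big(s_G^2-\|f\|^2\big).$$

## III. Geometric Rates by a Single Substitution

The following is [6, Th. 4], with the addition of an explicit value of the parameter.

*Theorem 3 (Kůrková–Sanguineti):* Let $G$ be a bounded nonempty subset of a Hilbert space. Each $f\in\operatorname{conv}G$ admits $\delta_f\in(0,1]$ such that for all $n\ge 1$

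$$\|f-\operatorname{conv}_nG\|^2\le(1-\delta_f^2)^{n-1}\big(s_G^2-\|f\|^2\big).\tag{1}$$

If $f\in\operatorname{conv}_mG$, one can take $\delta_f=1/\sqrt m$.

*Proof:* Write $f$ as a convex combination $\sum_{j=1}^m a_jg_j$ with $g_j\in G$ and $a_1\ge\dots\ge a_m$. We may assume $f\notin\operatorname{conv}_nG$, so $n<m$ and $t=a_n+\dots+a_m>0$. Then

$$f=\sum_{j<n}a_jg_j+t\,u,\qquad\text{where } u=\sum_{j\ge n}\frac{a_j}{t}\,g_j.\tag{2}$$

Since $\|u\|^2$ is a weighted mean of the numbers $g_j\cdot u$, some $g\in G$ has $g\cdot u\ge\|u\|^2$. Replacing $u$ by $g$ in (2) gives an element of $\operatorname{conv}_nG$, so

$$\|f-\operatorname{conv}_nG\|^2\;\le\;t^2\|g-u\|^2\;\le\;t^2\big(s_G^2-\|u\|^2\big)\;\le\;t\,\big(s_G^2-\|f\|^2\big).\tag{3}$$

The second inequality follows by expanding the square. The third is a rearrangement of $\|f\|^2\le(1-t)s_G^2+t\|u\|^2$, which holds by (2) and the convexity of $\|\cdot\|^2$.

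Finally, the $n-1$ largest coefficients sum to at least $(n-1)/m$, so by Bernoulli's inequality

$$t\le 1-\frac{n-1}{m}\le\Big(1-\frac1m\Big)^{n-1}.\qquad\square$$

As in [6, Cor. 1], rescaling the dictionary gives a bound for linear combinations.

*Corollary 1:* Let $G\subseteq X$ be bounded, and let $f=\sum_{j=1}^m w_jg_j$ with $g_j\in G$ and $b=\sum_{j=1}^m|w_j|>0$. Then for all $n\ge1$

$$\|f-\operatorname{span}_nG\|^2\le\Big(1-\frac1m\Big)^{n-1}\big((b\,s_G)^2-\|f\|^2\big).$$

*Proof:* The set $H=bG\cup(-bG)$ satisfies $f\in\operatorname{conv}_mH$, $s_H=b\,s_G$, and $\operatorname{conv}_nH\subseteq\operatorname{span}_nG$. Apply Theorem 3 to $H$. $\square$

## IV. Size of the Parameter

The theorem in [6] asserts only that $\delta_f$ exists. Among values depending on $m$ alone, $\delta_f^2=1/m$ is within a logarithmic factor of the best. To see this we use barycenters of orthonormal sets, following [6, Prop. 1].

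*Proposition 1:* Let $m\ge3$, let $G=\{g_1,\dots,g_m\}$ be orthonormal, and let $f=\frac1m\sum_{j=1}^m g_j$. If $\delta_f\in(0,1]$ satisfies (1) for all $n$, then

$$\delta_f^2\le\frac{2\ln m}{m-2}.$$

*Proof:* Each element of $\operatorname{conv}_{m-1}G$ is orthogonal to some $g_j$, whereas $f\cdot g_j=1/m$. As $s_G=1$, we obtain

$$m^{-2}\le\|f-\operatorname{conv}_{m-1}G\|^2\le(1-\delta_f^2)^{m-2}\le e^{-(m-2)\delta_f^2}.$$

Taking logarithms proves the claim. $\square$

## V. Sets of Functions With a Common Geometric Rate

In finite dimension, one parameter serves for all dictionaries and all functions in their closed convex hulls.

*Corollary 2:* If $X$ has real dimension $d<\infty$ and $G\subseteq X$ is bounded and nonempty, then (1) holds with $\delta_f=1/\sqrt{d+1}$ for every $f\in\operatorname{cl}\operatorname{conv}G$.

*Proof:* Carathéodory's theorem states that $\operatorname{conv}G=\operatorname{conv}_{d+1}G$, so Theorem 3 gives the claim on $\operatorname{conv}G$. With the parameter fixed, both sides of (1) are continuous in $f$. $\square$

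In infinite dimension, Theorem 3 does not extend to the whole closed convex hull [6, Sec. IV]. Its proof, however, applies to convex series.

*Proposition 2:* Let $G\subseteq X$ be bounded, and let $f=\sum_{j=1}^\infty a_jg_j$ with $g_j\in G$, $a_j>0$, and $\sum_{j=1}^\infty a_j=1$. Put $t_n=\sum_{j\ge n}a_j$. Then for all $n\ge1$

$$\|f-\operatorname{conv}_nG\|^2\le t_n\big(s_G^2-\|f\|^2\big).$$

In particular, if $q\in(0,1)$ and $t_n\le q^{n-1}$ for all $n$, then (1) holds with $\delta_f^2=1-q$.

*Proof:* Take $t=t_n$ in (2). The series defining $u$ converges absolutely because $G$ is bounded. A mean of countably many numbers with positive weights cannot exceed all of them, so again some $g\in G$ has $g\cdot u\ge\|u\|^2$. The derivation of (3) is unchanged. $\square$

For example, if $G=\{g_1,g_2,\dots\}$ is orthonormal, then $f=\sum_{j\ge1}2^{-j}g_j$ lies outside $\operatorname{span}G$ and satisfies (1) with $\delta_f^2=1/2$.

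## VI. Discussion

The proof in [6] begins with the one-term estimate, which is the case $n=1$ of (1). It then shows that a strictly obtuse angle is available at each stage, minimizes a quadratic to find the step length, derives a contraction, and concludes by induction. The proof in Section III shows that these later steps can be dropped. The one-term estimate, proved in place as the second inequality in (3), suffices when it is applied to $u$ instead of $f$.

For $f\in\operatorname{conv}_mG$ the error vanishes once $n\ge m$, so Theorem 3 concerns only finitely many $n$. It can therefore also be deduced from Theorem 1. Indeed, for $m\ge2$ and $1\le n\le m$, concavity of the logarithm gives $1/n\le m^{-(n-1)/(m-1)}$, and this even recovers the logarithmic factor in Proposition 1. That deduction leaves the work to Theorem 1, whose usual proofs require independent sampling or a greedy induction. Sharp finite-dimensional refinements of the factor $1/n$ are given in [7, Th. 3] and [8, Th. G.1], with longer proofs. The argument of Section III needs no estimate of this kind.

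Its ingredients are classical. Choosing a dictionary element whose inner product with a given vector is at least the average is the selection step of Jones [2] and Barron [3]. Keeping the largest coefficients is standard in nonlinear approximation [9]. Approximating groups of terms separately while preserving their weights is the idea behind Makovoz's refinement [10] of Maurey's method. A bound related to Proposition 2, for linear combinations and geometrically decreasing coefficients, is [11, Th. 5.1]. The contribution of this note is the observation that the single substitution in (3) yields the Kůrková–Sanguineti theorem with its exact factor $s_G^2-\|f\|^2$.
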